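\documentclass[a4paper,10pt]{article}
\usepackage[textwidth=13cm,textheight=21cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dd}{\mathfrak d}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{How Much Can Depth Accelerate the\\ Centralized Circumcentered Reflection Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

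\begin{document}
\maketitle

\begin{abstract}
The extended centralized circumcentered reflection method (ecCRM) allows any number of alternating projections, called the depth, before each circumcenter. We ask how many projections a good choice of depths can save under an error bound with constant $\omega$. With any constant depth, halving the error takes $\Omega(\omega^{-2})$ projections in the worst case, even for two planes in $\RR^4$. For general convex sets, the best adaptive rule takes $\Theta(\omega^{-2}/\log(1/\omega))$: we give a rule of this order and show that no deterministic rule does better. For two subspaces the gain is polynomial: varying the depth alone reduces the count to $O(\omega^{-4/3}\log^7(1/\omega))$ in every dimension, without momentum or relaxation.

\medskip\noindent\textbf{Keywords}\enspace Convex feasibility $\cdot$ Circumcenter methods $\cdot$ Projection complexity

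\medskip\noindent\textbf{Mathematics Subject Classification (2020)}\enspace 65K05 $\cdot$ 90C25 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

Given two intersecting closed convex sets $X,Y\subset\RR^n$, we consider the problem
\begin{equation}
\text{find } z\in S:=X\cap Y .
\end{equation}
The circumcentered reflection method (CRM) \cite{CRM} and its centralized version cCRM \cite{cCRM} solve it by combining projections with a circumcenter computation. Barros \cite{Barros} extended cCRM to ecCRM, where the circumcenter is preceded by a kernel that may change at each iteration. That paper shows that a deeper kernel, with more alternating projections, improves the contraction bound per iteration, and it reports shorter running times. Per projection, however, its bounds have the same order at every depth: $O(\omega^{-2})$ projections halve the error, where $\omega$ is the error bound constant. Alternating projections already achieve this order.

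Later work gives quadratic convergence of cCRM for smooth sets \cite{Quad} and studies relaxed variants \cite{Relaxed}. For two subspaces, Bello-Cruz \cite{Sharp} found the sharp rate of CRM started in one of them, which is ecCRM at depth zero. In the worst case it again gives order $\omega^{-2}$. The order $\omega^{-1}$ is reached on subspaces by other iterations, using tuned over-relaxation \cite{FG} or Chebyshev polynomials \cite{Sharp,ZC}.

Here we ask whether \emph{the choice of depth alone} can change the order. After defining the method (Section~\ref{sec:alg}), we settle the question for convex sets (Section~\ref{sec:convex}). Depths below $J$ gain a factor of exact order $\log J$ for $2\le J\le1/\omega$, and unrestricted depths gain no more than $O(\log(1/\omega))$. For subspaces (Section~\ref{sec:sub}), constant depths still need order $\omega^{-2}$, but variable depths need only $\omega^{-4/3}$ up to logarithms. To our knowledge these are the first $o(\omega^{-2})$ bounds for ecCRM on either class.

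On subspaces, ecCRM is a gradient method that mixes exact line searches with unit steps. Gonzaga and Schneider \cite{GS} proposed mixing exact and short steps to break the zigzag described by Akaike \cite{Akaike}, and observed large gains. We know of no earlier proof that such a mixture improves the exponent of the condition number.

\subsection{Preliminaries}

Let $P_C$ be the projection onto a closed convex set $C$, and let $R_C:=2P_C-\Id$. Following \cite{Barros}, write
\[
\delta(z):=\max\{\dist(z,X),\dist(z,Y)\},\qquad \dd(z):=\dist(z,S).
\]
Logarithms are natural. All implied constants are absolute, and worst cases are taken over all dimensions. Our kernels begin with $P_Y$, so we may start in $Y$.

\begin{assumption}\label{ass}
The starting point $z_0$ lies in $Y\setminus S$, and for some $\omega\in(0,1/6]$,
\begin{equation}\tag{EB}\label{EB}
\omega\,\dd(z)\le\delta(z)
\end{equation}
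on the closed ball with center $P_Sz_0$ and radius $\dd(z_0)$.
\end{assumption}

For $y\in Y$ and $\alpha\in(0,1)$, put
\[
w:=\alpha y+(1-\alpha)P_Xy,\qquad C^\alpha(y):=\operatorname{circ}(w,R_Xw,R_Yw),
\]
where $\operatorname{circ}$ is the point of the affine hull equidistant from the three arguments. Note that $P_Xw=P_Xy$. We use the following description of the circumcenter.

\begin{lemma}[{\cite[Lemma~1.3]{Barros} and \cite[Lemma~2.3]{cCRM}}]\label{lem:known}
The point $C^\alpha(y)$ is the projection of $w$ onto $H_X\cap H_Y$, where
\[
H_C:=\{v\mid\ip{v-P_Cw}{w-P_Cw}\le0\}\supset C .
\]
\end{lemma}

Since $\|w-s\|\le\|y-s\|$ for $s\in S$, it follows that
\begin{equation}\label{eq:fejer}
\|C^\alpha(y)-s\|^2\le\|y-s\|^2-\|C^\alpha(y)-w\|^2\qquad\forall\,s\in S .
\end{equation}

\section{The ecCRM Algorithm with Variable Depth}\label{sec:alg}

\begin{definition}[Depth and cost]
An \emph{alternation} is an application of $P_YP_X$. The kernel of \emph{depth} $m\ge0$ is $T_m:=(P_YP_X)^mP_Y$. Given depths $(m_k)$ and parameters $(\alpha_k)\subset(0,1)$, the ecCRM iterates and their costs are
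\[
z_{k+1}:=C^{\alpha_k}(T_{m_k}z_k),\qquad \cost(k):=\sum_{j<k}(m_j+1).
\]
\end{definition}

\begin{definition}[Depth rule]
A \emph{depth rule} is a deterministic procedure that, after each projection $P_X(T_mz_k)$, decides whether $m_k=m$ and, if so, chooses $\alpha_k$. It may use $\omega$, $Y$, $z_0$ and all projections computed so far.
\end{definition}

\begin{remark}[Counting projections]
The basic and deep kernels of \cite{Barros} are $T_0$ and $T_1$. The cost counts projections onto $X$. The rules below use at most three times as many projections in total, including those needed for their tests. By \eqref{eq:fejer}, no operation increases the distance to any point of $S$, so \eqref{EB} applies along the whole run.
\end{remark}

If $Y$ is affine, the parameter $\alpha$ has no effect. The circumcenter is then the classical extrapolated projection step \cite{BCK}; see \cite{Sharp} for the analogous identity for CRM.

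\begin{lemma}[Affine reduction]\label{lem:affine}
Let $Y$ be affine and $y\in Y\setminus X$. For every $\alpha\in(0,1)$,
\[
C^\alpha(y)=y-t(y)\,(y-P_YP_Xy),\qquad
t(y):=\frac{\|y-P_Xy\|^2}{\|y-P_YP_Xy\|^2}\ge1 .
\]
\end{lemma}

\begin{proof}
Let $x:=P_Xy$ and $q:=P_Yx$, so that $x-q\perp Y-Y$. If $q=y$, every $s\in S$ would satisfy $\ip{s-x}{y-x}=\|y-x\|^2>0$, which is impossible. So $t:=t(y)$ is defined, and $t\ge1$ by Pythagoras.

Let $c:=y-t(y-q)\in Y$. Then $\ip{c-x}{y-x}=\|y-x\|^2-t\|y-q\|^2=0$. Also $w-P_Xw=\alpha(y-x)$ and $w-P_Yw=(1-\alpha)(x-q)$. Hence $c$ satisfies the inequalities defining $H_X$ and $H_Y$ with equality. Finally,
\[
w-c=(t-1+\alpha)(y-x)+t(x-q)
\]
is a nonnegative combination of their normals, so $c=P_{H_X\cap H_Y}w$.
\end{proof}

For affine $Y$ the iterates therefore stay in $Y$. There, every product of $P_X$ and $P_Y$ that applies $P_Y$ last agrees with some $T_m$. Our lower bounds use affine $Y$, so they cover all such kernels, including the cCRM kernel $P_YP_X$.

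\section{Complexity of ecCRM for convex sets}\label{sec:convex}

For $y\in Y$ and $w=(y+P_Xy)/2$, let
\[
G(y):=\|C^{1/2}(y)-w\|^2
\]
be the progress guaranteed by \eqref{eq:fejer}. When this progress is small, an alternation must reduce the gap $\delta$.

\begin{lemma}[Progress or smaller gap]\label{lem:gap}
Let $y\in Y$ and $y':=P_YP_Xy$, with $y,y'\notin X$. Then $G(y)>0$ and
\[
\frac1{\delta(y')^2}-\frac1{\delta(y)^2}\ge\frac1{8\,G(y)} .
\]
\end{lemma}

\begin{proof}
Put $x:=P_Xy$, $d:=\delta(y)$, $a:=(y-x)/d$ and $c:=C^{1/2}(y)$. Since $c\in H_X$,
\begin{equation}\label{eq:a}
\ip a{w-c}\ge d/2 ,
\end{equation}
so $G(y)\ge d^2/4$. Also $\delta(y')\le\|y'-x\|=\dist(x,Y)$. If $w\in Y$, then $\delta(y')\le d/2$, and the left side of the claim is at least $3/d^2\ge3/(4G(y))$.

Otherwise write $w-P_Yw=rb$ with $r>0$ and $\|b\|=1$. Since $c\in H_Y$, we have $\ip b{w-c}\ge0$. Adding this to \eqref{eq:a} and using Cauchy--Schwarz gives
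\[
\|a+b\|^2\ge \frac{d^2}{4G(y)} .
\]
Next, $\ip b{y-P_Yw}\le0$ and $y-P_Yw=\frac d2a+rb$, so $r\le-\frac d2\ip ab$. Therefore
\[
\delta(y')\le\frac d2+r\le\frac d2\bigl(1-\ip ab\bigr)=d\Bigl(1-\frac{\|a+b\|^2}4\Bigr).
\]
Using $(1-u)^{-2}\ge1+2u$ for $0\le u<1$, we obtain
\[
\frac1{\delta(y')^2}\ge\frac1{d^2}+\frac{\|a+b\|^2}{2d^2}\ge\frac1{d^2}+\frac1{8G(y)} .\qedhere
\]
\end{proof}

This suggests deepening until the circumcenter pays for the projections spent.

\begin{definition}[Harmonic rule]
Fix an integer $J\ge2$, and set $\alpha_k\equiv1/2$ and $\xi_0:=\delta(z_0)$. Let $m_k$ be the least $m\ge0$ such that
\[
\text{(a)}\ \ \delta(T_mz_k)\le\xi_k\qquad\text{or}\qquad
\text{(b)}\ \ G(T_mz_k)\ge\tfrac18(m+1)\,\xi_k^2\log J .
\]
Set $\xi_{k+1}:=\xi_k/2$ if (a) holds at $m_k$, and $\xi_{k+1}:=\xi_k$ otherwise.
\end{definition}

\begin{theorem}[Logarithmic gain]\label{thm:upper}
Let Assumption~\ref{ass} hold and let $2\le J\le1/\omega$. The harmonic rule uses only depths $m_k<J$. For each $\varepsilon\in(0,1)$, it reaches $\dd(z_k)\le\varepsilon\,\dd(z_0)$ with
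\[
\cost(k)=O\Bigl(\frac{\log(2/\varepsilon)}{\omega^2\log J}\Bigr).
\]
\end{theorem}

\begin{proof}
Suppose that (a) and (b) both fail for $m=0,\dots,J-1$. Summing Lemma~\ref{lem:gap} gives the contradiction
\[
\frac1{\xi_k^2}>\frac1{\delta(T_{J-1}z_k)^2}\ge\sum_{m=0}^{J-2}\frac1{8G(T_mz_k)}
>\frac1{\xi_k^2\log J}\sum_{j=1}^{J-1}\frac1j\ge\frac1{\xi_k^2}.
\]
Thus $m_k<J$.

Let $D:=\dd(z_0)$, so that $\omega D\le\xi_0\le D$. A \emph{stage} is a maximal run of iterations with the same threshold $\xi$. By \eqref{eq:fejer}, an iteration satisfying (b) lowers $\dd^2$ by at least $\xi^2(\log J)/8$ per unit of cost. Hence each stage ends, with an iteration satisfying (a). After that iteration $\dd\le\xi/\omega$, by \eqref{EB}. Each stage therefore begins with $\dd\le\min\{D,2\xi/\omega\}$ and costs at most
\[
\frac{8}{\log J}\min\Bigl\{\frac{D^2}{\xi^2},\frac4{\omega^2}\Bigr\}+J .
\]
It suffices to finish the first stage with $\xi\le\varepsilon\omega D$. Over the stages with $\xi>\omega D$, the terms $D^2/\xi^2$ sum to $O(\omega^{-2})$. There are $O(\log(2/\varepsilon))$ other stages, and $O(\log(2/(\varepsilon\omega)))$ stages in all. The total cost is
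\[
O\Bigl(\frac{\log(2/\varepsilon)}{\omega^2\log J}+J\log\frac2{\varepsilon\omega}\Bigr),
\]
and the first term absorbs the second because $J\le1/\omega$.
\end{proof}

We now show that this order is optimal. The proof is a resisting oracle argument with tridiagonal chains, in the tradition of \cite{NY}. We use one chain of constraints for each depth. An alternation activates one more chain, and a circumcenter moves every active chain forward by exactly one link.

\begin{theorem}[Optimality of the logarithm]\label{thm:lower}
Let $\omega\in(0,1/6]$ and $J\ge2$, and fix a depth rule with depths $m_k<J$. There exist a closed convex set $X$, a hyperplane $Y$ and $z_0\in Y\setminus S$ such that \eqref{EB} holds everywhere and
\[
\dd(z_k)>\tfrac12\,\dd(z_0)\qquad\text{whenever}\qquad\cost(k)\le\frac1{3000\,\omega^2\log J}.
\]
For a rule with unrestricted depths, the same holds with $J=\lceil\omega^{-2}\rceil$.
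\end{theorem}

\begin{proof}
Put $\gamma:=1/(15\log J)$, $D:=1/(5\omega)$ and $N:=\lfloor\gamma D^2/8\rfloor$. Then $N$ is the integer part of the stated cost bound, and only the first $N$ projections onto $X$ matter. If $J=\lceil\omega^{-2}\rceil$, then $N<J$, so these projections occur at depths below $J$ for any rule. We can thus treat both assertions together.

\smallskip\noindent\emph{Step 1: a polyhedron.}
For $1\le r\le J$ and $1\le i\le N+1$, choose $u_{r,i}\in\RR^{p}$, where $p:=J(N+1)+1$, with
\[
\|u_{r,i}\|^2=\gamma,\qquad\ip{u_{r,i}}{u_{r,i+1}}=-\gamma/4,
\]
and all other pairs orthogonal. This is possible because the prescribed Gram matrix has spectrum in $[\gamma/2,3\gamma/2]$. Define levels $a_1:=1$ and $a_{j+1}:=a_j\,j/(j+\gamma)$. Then
\begin{equation}\label{eq:levels}
\frac{a_j-a_{j+1}}\gamma=\frac{a_{j+1}}j,\qquad a_{J+1}\ge1-\gamma\sum_{j=1}^J\frac1j\ge\frac45 .
\end{equation}
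Let $\varphi_{r,1}(v):=\ip{u_{r,1}}v+a_r$ and $\varphi_{r,i}(v):=\ip{u_{r,i}}v+\frac34a_r$ for $i\ge2$. Set
\[
X_0:=\{(v,s)\in\RR^p\times\RR\mid\varphi_{r,i}(v)\le s\ \ \forall\,r,i\},\qquad Y:=\RR^p\times\{0\},
\]
and $z_0:=0$. The two sets meet because the $u_{r,i}$ are linearly independent.

\smallskip\noindent\emph{Step 2: the run.}
For $b\in\{1,\dots,N+1\}^J$ and $s\in[4/5,1]$, define
\[
v(b,s):=-\frac1\gamma\sum_{r=1}^J\Bigl(a_r\sum_{i<b_r}u_{r,i}+(a_r-s)_+\,u_{r,b_r}\Bigr).
\]
At this point the Gram relations give
\[
\varphi_{r,b_r}=\min\{a_r,s\},\qquad
\varphi_{r,i}\le\tfrac14\ \ (i<b_r),\qquad
\varphi_{r,i}\le\tfrac34+\tfrac1{20}\ \ (i>b_r).
\]
In particular $(v(b,s),s)\in X_0$. Let $y_j:=(v(b,a_j),0)$ and, for $1\le j\le J$, let $x_j:=(v(b,a_{j+1}),a_{j+1})\in X_0$. By \eqref{eq:levels},
\begin{equation}\label{eq:normal}
y_j-x_j=\frac{a_{j+1}}j\sum_{r\le j}(u_{r,b_r},-1).
\end{equation}
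This is a positive combination of the normals of the constraints $(r,b_r)$, $r\le j$, all of which are active at $x_j$. Hence $P_{X_0}y_j=x_j$, and clearly $P_Yx_j=y_{j+1}$.

The vectors $u_{r,b_r}$ are orthogonal, so \eqref{eq:normal} gives $t(y_j)=(j+\gamma)/\gamma$. By Lemma~\ref{lem:affine},
\[
C^\alpha(y_j)=y_j-\frac{a_j}\gamma\sum_{r\le j}(u_{r,b_r},0)=(v(b',1),0),
\]
where $b'$ is obtained by adding one to $b_1,\dots,b_j$. Now $z_0$ corresponds to $b=(1,\dots,1)$, and an iteration of depth $m$ has $j=m+1$. By induction, whenever $\cost(k)\le N$ we have $z_k=(v(b,1),0)$ with $\sum_r(b_r-1)=\cost(k)$. Consequently
\begin{equation}\label{eq:moved}
\|z_k\|^2\le\frac{3\gamma}2\cdot\frac N{\gamma^2}\le\frac{3D^2}{16}.
\end{equation}

\smallskip\noindent\emph{Step 3: the final set.}
Run the rule on $(X_0,Y)$ for $N$ projections onto $X_0$. Let $I$ be the set of constraints that occur in \eqref{eq:normal} during this run. Each projection adds one constraint, so $|I|\le N$. Let $X_I$ be the polyhedron defined by these constraints alone. By \eqref{eq:normal}, the run on $(X_I,Y)$ is the same.

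The system $\varphi_{r,i}(v)=0$, $(r,i)\in I$, has a solution of squared norm at most $2|I|/\gamma\le D^2$ in the span of the $u_{r,i}$. Adding a vector orthogonal to that span, we get a solution $v^*$ with $\|v^*\|=D$. Since $(v^*,0)\in X_I\cap Y$, every computed projection $(v,s)$ satisfies $\|v-v^*\|\le D$. Thus $4\omega\|v-v^*\|\le4/5\le s$, so these projections all lie in
\[
X:=X_I\cap\{(v,s)\mid4\omega\|v-v^*\|\le s\}.
\]
The run on $(X,Y)$ is therefore again the same. Now $S=\{(v^*,0)\}$ and $\dd(z_0)=D$, so \eqref{eq:moved} gives $\dd(z_k)>D/2$.

It remains to check \eqref{EB}. For any $z$, write $P_Xz=(v,s)$. Then $0\le s\le2\delta(z)$ and $\|v-v^*\|\le s/(4\omega)$. Since $\omega\le1/6$,
\[
\dd(z)\le\delta(z)+s+\|v-v^*\|\le\Bigl(3+\frac1{2\omega}\Bigr)\delta(z)\le\frac{\delta(z)}\omega .\qedhere
\]
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the best worst-case cost of halving $\dd$. It is $\Theta(\omega^{-2}/\log J)$ for depths below $J\le1/\omega$, and $\Theta(\omega^{-2}/\log(1/\omega))$ for unrestricted depths.

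\begin{remark}[One instance for all depth sequences]
A run of cost at most $N$ can use the constraint $(r,i)$ only if $ri\le N$. Let $I$ consist of all these constraints, so that $|I|\le3N\log J$. Take $J=\lceil\omega^{-2}\rceil$ and $N=\lfloor1/(9000\,\omega^2\log^2J)\rfloor$. The proof then gives a single instance on which no depth sequence halves $\dd$ at cost at most $N$. So neither randomization nor full knowledge of $X$ yields a polynomial gain.
\end{remark}

\section{Complexity of ecCRM for subspaces}\label{sec:sub}

Let $X,Y$ be affine subspaces and put $\kappa:=\omega^{-2}$. After translating $P_Sz_0$ to the origin, all points $T_mz_k$ lie in $Y\cap S^\perp$, where $\dd(y)=\|y\|$. On this space $A:=\Id-P_YP_X$ is self-adjoint, and
\[
f(y):=\ip y{Ay}=\dist(y,X)^2 .
\]
By \eqref{EB} and homogeneity, the spectrum of $A$ lies in $[1/\kappa,1]$. We write $y_\lambda$ for the component of $y$ in the eigenspace of $\lambda$. An alternation multiplies $y$ by $\Id-A$. By Lemma~\ref{lem:affine}, a circumcenter step sends $y\ne0$ to
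\begin{equation}\label{eq:step}
y^+=(\Id-t(y)A)\,y,\qquad t(y)=\frac{f(y)}{\|Ay\|^2}\in[1,\kappa].
\end{equation}

We first show that the zigzag of \cite{Akaike} survives at every constant depth, even one tuned to $\omega$.

\begin{proposition}[No acceleration at constant depth]\label{prop:const}
For all $\omega\in(0,1/6]$ and $m\ge0$, there are two planes in $\RR^4$ satisfying \eqref{EB} and a point $z_0$ such that ecCRM with $m_k\equiv m$ has $\dd(z_k)>\frac12\dd(z_0)$ whenever $\cost(k)<1/(56\,\omega^2)$.
\end{proposition}

\begin{proof}
Let $\mu:=4\omega^2$ and $\lambda:=1/(2m+2)$. We may assume $m+1<1/(14\mu)$, since otherwise the claim concerns only $k=0$. Then $\lambda>\mu$. Take the orthogonal sum of two pairs of lines whose angles have squared sines $\mu$ and $\lambda$. Then $A=\operatorname{diag}(\mu,\lambda)$, and \eqref{EB} holds because
\[
\dist(z,X)^2+\dist(z,Y)^2\ge\bigl(1-\sqrt{1-\mu}\bigr)\|z\|^2\ge2\omega^2\|z\|^2 .
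\]
For $y=(y_1,y_2)\in Y$, put $u:=\sqrt{\lambda/\mu}\;y_2/y_1$. Then $t(y)=(1+u^2)/(\mu+\lambda u^2)$, and \eqref{eq:step} sends $u$ to $-1/u$. The $m$ alternations multiply $u$ by
\[
c:=\Bigl(\frac{1-\lambda}{1-\mu}\Bigr)^m\in[1/2,1].
\]
Start with $u^2=1/c$. Then $u^2=1/c$ at every iterate, and every circumcenter step has $t\le(1+c)/(\lambda c)\le6(m+1)$. Each iteration multiplies $y_1$, and hence the norm, by $(1-\mu)^m(1-t\mu)\ge1-7(m+1)\mu$. Thus $\dd(z_k)\ge(1-7\mu\cost(k))\,\dd(z_0)$.
\end{proof}

If the factors $t$ in \eqref{eq:step} could be chosen freely, Young's Chebyshev steps \cite{Young} would accelerate the method. In ecCRM they are dictated by the current point. We will use the depth to steer them close to prescribed values, so we need a schedule that tolerates relative errors. We space the reciprocals of the steps like $j^{1/\rho}$, with $\rho$ slightly above the Chebyshev value $1/2$. The next proof adapts the classical estimate for entire functions with regularly spaced zeros \cite{Levin}.

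\begin{lemma}[Robust product bound]\label{lem:prod}
There are absolute constants $\eta_0\in(0,1/4]$ and $C_0\ge1$ with the following property. Let $0<\eta\le\eta_0$, $\rho:=\frac12+\eta$ and $\tau_j:=\tau_1j^{-1/\rho}$, where $\tau_1>0$. Let $i,N$ be integers with $1/\eta\le i\le N$. Suppose that $M\ge C_0N\tau_N$ and that $t_j\in[\tau_j,(1+\eta^3)\tau_j]$ for $i<j\le N$. Then
\[
\lambda\,e^{-M\lambda}\prod_{j=i+1}^N|1-t_j\lambda|\le\frac1{\eta^4\,i\,\tau_i}\qquad\forall\,\lambda>0 .
\]
\end{lemma}

\begin{proof}
Define
\[
\psi(v):=\log\bigl(|1-v|+\eta^3v\bigr),\qquad\Psi(V):=\rho\int_0^V\psi(v)\,v^{-\rho-1}\,dv .
\]
The function $\psi$ decreases from $0$ to $\log\eta^3$ on $[0,1]$, and then increases to $\infty$. On $[0,1]$ we have $\psi(v)\le-v/2$, so $\Psi(V)\le-\frac12V^{1-\rho}$ for $V\le1$.

The difference $\psi(v)-\log|1-v|=\log(1+\eta^3v/|1-v|)$ is at most $2\eta^3v$ for $v\le1/2$, and at most $(\eta^3v/|1-v|)^{1/2}$ for $v>1/2$. The classical integral
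\[
\rho\int_0^\infty\log|1-v|\,v^{-\rho-1}\,dv=\pi\cot\pi\rho
\]
therefore gives $\Psi(\infty)\le-\pi\tan\pi\eta+O(\eta^{3/2})\le-\eta$, provided $\eta_0$ is small. Since $\Psi$ first decreases and then increases, $\Psi(V)\le\max\{\Psi(1),\Psi(\infty)\}\le-\eta$ for $V\ge1$.

Fix $\lambda$, and put $g(x):=\psi(\lambda\tau_1x^{-1/\rho})$ and $V:=\lambda\tau_i$. A change of variables gives
\begin{equation}\label{eq:int}
\int_i^\infty g=i\,V^\rho\,\Psi(V)\le-\eta\,i\min\{V,\sqrt V\}.
\end{equation}
The negative part $\psi^-$ is bounded by that of $\log|1-v|$. The latter is integrable, vanishes for $v\ge2$, and is at most $2v$ for $v\le1/2$. Hence $\rho\int_0^W\psi^-(v)\,v^{-\rho-1}dv\le C_0W^{1-\rho}$ for all $W>0$, with $C_0$ absolute. Taking $W=\lambda\tau_N$ yields
\begin{equation}\label{eq:tail}
\int_N^\infty g^-\le C_0N\tau_N\lambda\le M\lambda .
\end{equation}

The function $g$ decreases to its minimum $\log\eta^3$ and then increases. Bound $g(j)$ by $\int_{j-1}^jg$ on the decreasing part, and by $\int_j^{j+1}g$ on the increasing part. For $i<j\le N$, this uses all but one of the unit intervals of $[i,N+1]$, each once. By \eqref{eq:int} and \eqref{eq:tail},
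\[
\sum_{j=i+1}^Ng(j)\le\int_i^{N+1}g-\log\eta^3\le M\lambda-\eta\,i\min\{V,\sqrt V\}-\log\eta^3 .
\]
Since $|1-t_j\lambda|\le e^{g(j)}$, the quantity to be bounded is at most
\[
\frac{V}{\eta^3\tau_i}\exp\bigl(-\eta\,i\min\{V,\sqrt V\}\bigr).
\]
Finally, $V\exp(-a\min\{V,\sqrt V\})\le1/a$ for $a\ge1$. Take $a=\eta i$.
\end{proof}

Decreasing $\omega$ preserves \eqref{EB}, so we may assume that $\kappa$ exceeds a large absolute constant. Set
\begin{gather*}
\ell:=\lceil\log\kappa\rceil,\qquad\eta:=1/\ell,\qquad\rho:=\tfrac12+\eta,\qquad
q:=\bigl\lceil(2e^4C_0\,\ell^4\kappa)^{1/3}\bigr\rceil,\\
M:=2q^2,\qquad i_0:=2\ell^4,\qquad N:=i_0\,q,\qquad\tau_i:=2\kappa\,(i_0/i)^{1/\rho}.
\end{gather*}
For large $\kappa$ we have $\eta\le\eta_0$, $N<M$ and $q\le\kappa$. From $2-4\eta\le1/\rho\le2$ we get $2\kappa/q^2\le\tau_N\le2e^4\kappa/q^2$, and also $i^2\tau_i\ge2\kappa i_0^2$ for $i\ge i_0$. Therefore
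\begin{equation}\label{eq:par}
\frac\kappa M\le\frac{\tau_N}4,\qquad C_0N\tau_N\le M,\qquad
\Bigl(\frac1{\eta^4\,i\,\tau_i}\Bigr)^2\le\frac1{8\kappa\tau_i}\quad(i\ge i_0).
\end{equation}

\begin{definition}[Steering rule]
Repeat the following cycle, with arbitrary $\alpha_k$, and stop if a point of $S$ is reached.
\begin{enumerate}[label=\emph{Phase \arabic*.},leftmargin=*]
\item Perform one iteration of depth $20\ell^4M$.
\item Perform $2M$ iterations of depth zero.
\item For $i=N,N-1,\dots,i_0$, perform one iteration. Its depth is the least $m\ge0$ for which $t(T_mz_k)\ge\tau_i$ or the total depth used in this phase equals $M$.
\end{enumerate}
\end{definition}

By Lemma~\ref{lem:affine}, $t$ is computed from projections. Apart from the current point, the rule needs only $\omega$ and a few counters.

The difficulty is that $t$ might jump past its target, either during an alternation or after a circumcenter step. Phase~1 prevents the first kind of jump. For the second we use a classical monotonicity property of steepest descent.

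\begin{lemma}[Decreasing step lengths]\label{lem:mono}
Let $E(y):=t(y)f(y)$ for $y\neq0$. Then $\|y^+\|^2=\|y\|^2-E(y)$. Moreover, $E(y^+)\le E(y)$ if $y^+\ne0$.
\end{lemma}

\begin{proof}
By \eqref{eq:step}, $\ip{y^+}{Ay}=0$ and $\|y^+-y\|^2=E(y)=f(y)^2/\|Ay\|^2$. This gives the first claim. The second follows from
\[
f(y^+)=\ip{y^+-y}{Ay^+}\le\sqrt{E(y)}\,\|Ay^+\| .\qedhere
\]
\end{proof}

\begin{theorem}[Polynomial gain on subspaces]\label{thm:sub}
Let $X,Y$ be affine subspaces satisfying Assumption~\ref{ass}. Every cycle of the steering rule at least halves $\dd^2$. Consequently, for each $\varepsilon\in(0,1)$, the rule reaches $\dd(z_k)\le\varepsilon\,\dd(z_0)$ with
\[
\cost(k)=O\bigl(\omega^{-4/3}\log^7(1/\omega)\,\log(2/\varepsilon)\bigr).
\]
\end{theorem}

\begin{proof}
A cycle costs $O(\ell^4M)=O(\ell^7\kappa^{2/3})$, so it suffices to prove the first assertion. Scale the initial point of the cycle to have norm one, and suppose the assertion fails. Norms never increase, so every point $y\in Y$ reached in the cycle by an alternation or a circumcenter step satisfies
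\begin{equation}\label{eq:stall}
\frac12\le\|y\|^2\le1,\qquad f(y)\ge\frac1{2\kappa},\qquad\|Ay\|^2\ge\frac1{2\kappa^2}.
\end{equation}
We show that Phase~3 then meets all its targets. This is a contradiction, because $\tau_{i_0}=2\kappa$ while $t\le\kappa$.

\smallskip\noindent\emph{Step 1: after Phase 1, an alternation multiplies $t$ by at most $1+\eta^3$.}
Let $Q$ be the projection onto the eigenspaces with $\lambda>\eta^3/4$. The alternations of Phase~1 multiply these components by at most $e^{-5\ell M}$. The cycle has at most $3M$ circumcenter steps, and each multiplies them by at most $\kappa$ in absolute value. So $\|Qy\|\le\kappa^{-2M}$ at every later point $y$. For large $\kappa$, \eqref{eq:stall} then gives $\|AQy\|^2\le\frac14\eta^3\|Ay\|^2$, and hence
\[
\|A(\Id-A)y\|^2\ge\bigl(1-\tfrac14\eta^3\bigr)^3\|Ay\|^2\ge\frac{\|Ay\|^2}{1+\eta^3}.
\]
An alternation does not increase $f$, so the claim follows.

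\smallskip\noindent\emph{Step 2: Phase 2 ends with short steps.}
Let $\hat y$ and $\bar y$ be the points after $M$ and $2M$ iterations of Phase~2. By Lemma~\ref{lem:mono}, the values of $E$ in this phase do not increase, and the first $M$ of them sum to at most $1/2$. Thus $E\le1/(2M)$ at all iterates from $\hat y$ to $\bar y$ inclusive. At these points, \eqref{eq:stall} and \eqref{eq:par} give
\begin{equation}\label{eq:short}
1\le t=E/f\le\kappa/M\le\tau_N/4 .
\end{equation}
For $\lambda\le4/\tau_N$, the last $M$ steps therefore have $0\le1-t\lambda\le e^{-\lambda}$. Hence
\begin{equation}\label{eq:low}
\|\bar y_\lambda\|\le e^{-M\lambda}\|\hat y_\lambda\|\qquad\text{for }\lambda\le4/\tau_N .
\end{equation}

\smallskip\noindent\emph{Step 3: Phase 3 follows its targets.}
We prove the following by downward induction on $i=N,\dots,i_0$:
\begin{enumerate}[label=(\roman*)]
\item the iteration with index $i$ starts at a point where $t\le(1+\eta^3)\tau_i$;
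\item its circumcenter step uses a factor $t_i\in[\tau_i,(1+\eta^3)\tau_i]$.
\end{enumerate}
For $i=N$, (i) follows from \eqref{eq:short}. Assume (i) for $i$, and (ii) for all larger indices. The circumcenter step with index $i$ is taken at
\[
y=(\Id-A)^d\prod_{j=i+1}^N(\Id-t_jA)\,\bar y,
\]
where $d\le M$ is the depth used so far in Phase~3. We have $t_i=t(y)\le(1+\eta^3)\tau_i$. Indeed, this is (i) if the iteration has depth zero. Otherwise $t<\tau_i$ held before the last alternation, and Step~1 applies.

By Lemma~\ref{lem:prod}, \eqref{eq:par} and \eqref{eq:stall},
\begin{equation}\label{eq:key}
\lambda^2e^{-2M\lambda}\prod_{j=i+1}^N(1-t_j\lambda)^2\le\frac1{8\kappa\tau_i}\le\frac{f(y)}{4\tau_i}\qquad\forall\,\lambda>0 .
\end{equation}
If $d=M$, then \eqref{eq:key} and $\|\bar y\|\le1$ give $\|Ay\|^2\le f(y)/(4\tau_i)$. This means $t_i\ge4\tau_i$, contrary to the upper bound on $t_i$. So $d<M$, and the deepening stopped because $t_i\ge\tau_i$. This proves (ii).

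It remains to prove (i) for $i-1$. Since $t_i\ge\tau_N$, inequality \eqref{eq:low} applies to all $\lambda\le4/t_i$. Combining it with \eqref{eq:key} and $\|\hat y\|\le1$, we obtain
\[
\sum_{\lambda\le4/t_i}\lambda^2\|y_\lambda\|^2\le\frac{f(y)}{4\tau_i}\le\frac{f(y)}{2t_i}=\frac12\sum_\lambda\lambda^2\|y_\lambda\|^2 .
\]
The number $t_i\lambda-2$ is at least $-2$ for all $\lambda$, and at least $2$ for $\lambda>4/t_i$. Therefore
\[
f(y^+)-f(y)=t_i\sum_\lambda(t_i\lambda-2)\,\lambda^2\|y_\lambda\|^2\ge0 .
\]
Lemma~\ref{lem:mono} now yields
\[
t(y^+)=\frac{E(y^+)}{f(y^+)}\le\frac{E(y)}{f(y)}=t_i\le(1+\eta^3)\tau_{i-1}.
\]
This completes the induction. At $i=i_0$, (ii) gives $t_{i_0}\ge2\kappa$, contradicting \eqref{eq:step}.
\end{proof}

\begin{remark}[The exponent on subspaces]
Ignoring logarithms, Phase~2 spends $\kappa/\tau$ projections to bring the factors below $\tau$, and Phase~3 spends $\sqrt{\kappa\tau}$ to steer them from $\tau$ up to $\kappa$. The choice $\tau=\kappa^{1/3}$ balances the two. In the other direction, $z_k=p(A)z_0$ with $p(0)=1$ and $\deg p\le\cost(k)$, so the classical bound for polynomial iterations \cite{NY} forces a cost of $\Omega(\omega^{-1})$ in high dimension. The best exponent on subspaces thus lies in $[1,4/3]$, and we have not determined it. The constants of the steering rule are large and it has not been tested numerically, so we make no claim about its practical speed.
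\end{remark}

\end{document}
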